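# Why are Non-Parametric Methods Robust? A Short Proof of $r$-Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-parametric classifiers can be accurate and still be vulnerable to adversarial examples. Bhattacharjee and Chaudhuri gave conditions under which they are $r$-consistent, meaning that they approach the best possible robust accuracy as the sample grows. Their conditions apply directly to well-separated data, and to general data after Adversarial Pruning. In this work, we give short, self-contained proofs of both theorems.

Concretely, the well-separated case follows from one pointwise inequality, with no covering argument. The general case follows by counting the training points that lie near a test error. The only probabilistic tools are Markov's inequality and the weak law of large numbers. The four corollaries on nearest neighbors and kernel classifiers reduce to one deterministic estimate. We also make explicit two assumptions that the original proofs use, and show that the statements fail without them.

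## 1 Introduction

A classifier is *astute* at a labeled point if it predicts the correct label on a whole ball around that point. Classical theory [Sto77, DGL96] explains when non-parametric methods reach optimal accuracy, but this does not guarantee astuteness. Bhattacharjee and Chaudhuri [BC20] found a sufficient condition: distant training points should receive little weight, even after the query has been perturbed. They prove this for well-separated distributions [BC20, Theorem 12], and for general distributions when the sample is first pruned [BC20, Theorem 18].

How much machinery do these theorems need? We begin with well-separated data. If a weighted vote is wrong, then at least half of the weight lies on the wrong class, and that class is far away. The robust error is therefore at most twice the expected weight on distant points, and this proves the theorem.

What changes when the classes overlap? The hypothesis now controls the weights only around the training points that survive pruning, so we charge test errors to training points. We cut the labeled space into small cells and mark every cell that contains a test error. A training point in a marked cell was either pruned, or has a perturbation at which half of the weight is far away. Counting these points gives

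$$
\text{robust test error}\;\le\;\text{fraction pruned}\;+\;2\cdot\text{average far weight}\;+\;\text{sampling error of the cells}.
$$

This inequality holds for every sample. In the limit, the first term is at most the optimal robust error, and the other two vanish.

Complete proofs are in Appendices A and B. They invoke no result of [BC20].

### 1.1 Related Work

The closest work is [BC20], which contains the only earlier proofs of these theorems that we know of. We keep three of its ideas: wrong votes on separated data come from far away, the pruned sample can be compared with an optimal classifier, and astuteness passes to nearby points at a small cost in radius. Our contribution is a direct argument from these ideas that makes its covering, concentration and generalization lemmas unnecessary. Astuteness is studied in [WJC18], and Adversarial Pruning is due to Yang et al. [YRWC20].

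Comparing true and empirical masses on a fixed partition is a standard device. We use it in the form given by Xu and Mannor [XM12], who partition the labeled space to prove generalization bounds. It appears much earlier in the study of empirical measures [Dud69]. Bounds on ordinary test error in terms of the fraction of points removed are known for margin-regularized nearest neighbors [GKK14, KW15]. Here we treat robust error and general weight functions.

Later work considers other benchmarks. These include the neighborhood preserving Bayes optimal classifier [BC21], the best member of a hypothesis class at a slightly larger radius [APU23], adversarial risk with regularized transport costs [KK26], and the ordinary Bayes risk under smoothness assumptions [ZPY26]. The relevance of midpoints to adversarial risk in metric spaces is known from [Doh20, PJ22].

## 2 Preliminaries

### 2.1 Setting

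Let $(\mathcal X,d)$ be a totally bounded metric space, let $B(x,r)$ denote a closed ball in it, and fix $r>0$. Let $\mathcal D$ be a Borel distribution on $\mathcal X\times\{\pm1\}$. For a sample $S\sim\mathcal D^n$, we write $\mathcal D_S$ for its empirical distribution. Points of samples and subsamples are counted with multiplicity. As in [BC20], the quantities whose probabilities or expectations appear in the statements are taken to be measurable.

**Definition 1 (Astuteness).** A classifier $f:\mathcal X\to\{\pm1\}$ is **astute** at $(x,y)$ with radius $a$ if $f=y$ throughout $B(x,a)$. Its **astuteness** $A_a(f,\mathcal D)$ is the $\mathcal D$-measure of the set of such points. We put $A_r^*(\mathcal D)=\sup_f A_r(f,\mathcal D)$.

### 2.2 Notions of Consistency

**Definition 2 ($r$-consistency).** An algorithm $S\mapsto f_S$ is **$r$-consistent** with respect to $\mathcal D$ if, for all $\epsilon>0$ and $0<\gamma<r$,

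$$
\lim_{n\to\infty}\ \mathbb P_{S\sim\mathcal D^n}\big[A_{r-\gamma}(f_S,\mathcal D)\ge A_r^*(\mathcal D)-\epsilon\big]=1 .
$$

**Definition 3 ($r$-separation).** A set of labeled points is **$r$-separated** if any two of its points with opposite labels are more than $2r$ apart. A distribution is $r$-separated if it gives probability one to such a set.

### 2.3 Non-parametric Classifiers

**Definition 4 (Weight function).** Given a training set $T=((x_j,y_j))_{j=1}^m$, a **weight function** $W$ assigns to each query $u\in\mathcal X$ nonnegative weights $w_1^T(u),\dots,w_m^T(u)$ that sum to one and do not depend on the labels. It predicts $W_T(u)=+1$ if $\sum_j w_j^T(u)y_j>0$, and $W_T(u)=-1$ otherwise.

The $k$-nearest neighbor classifier puts weight $1/k$ on each of $k$ closest points. A kernel classifier with kernel $K:[0,\infty)\to(0,\infty)$ and bandwidth $h$ uses weights proportional to $K(d(x_j,u)/h)$.

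The hypotheses of both theorems in [BC20] concern the following quantity.

**Definition 5 (Far weight).** For $0<a<b$, the **far weight** at $x$ and its average over $T$ are

$$
L_T^{a,b}(x)=\sup_{u\in B(x,a)}\ \sum_{j:\ d(x_j,u)>b} w_j^T(u),
\qquad
\bar L_T^{a,b}=\frac1m\sum_{i=1}^m L_T^{a,b}(x_i).
$$

## 3 Warm Up: $r$-separated distributions

We first consider data on which no pruning is needed.

**Theorem 6** ([BC20, Theorem 12])**.** *Let $\mathcal D$ be $r$-separated, and let $(X,Y)\sim\mathcal D$ be independent of $S\sim\mathcal D^n$. Suppose that the weight function $W$ satisfies*

$$
\lim_{n\to\infty}\mathbb E\big[L_S^{a,b}(X)\big]=0\qquad\text{for all }0<a<b .
$$

*Then $W$ is $r$-consistent with respect to $\mathcal D$.*

**Remark.** The proof in Appendix A does not use total boundedness, so the theorem holds in every metric space.

## 4 General Distributions

We now allow the two classes to come close to each other or to overlap.

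### 4.1 The $r$-Optimal Classifier and Adversarial Pruning

Adversarial Pruning replaces $S$ by a largest $r$-separated subsample $S_r$, with ties broken in any way. The algorithm $\mathrm{RobustNonPar}(W,r)$ outputs $W_{S_r}$. The population analogue of $|S_r|/n$ is

$$
V_r(\mathcal D)=\sup\{\mathcal D(G):\ G\subseteq\mathcal X\times\{\pm1\}\text{ is measurable and $r$-separated}\}.
$$

In [BC20, Section 4.1], the optimal classifier is described by such a maximization over separated sets. Each feasible solution there has value at most $V_r(\mathcal D)$.

To relate this benchmark to $A_r^*(\mathcal D)$, the original proof uses the claim that no classifier is astute at two oppositely labeled points within distance $2r$. That claim is equivalent to the following property.

**Definition 7.** The space $\mathcal X$ has **$r$-midpoints** if $B(x,r)\cap B(x',r)\neq\emptyset$ whenever $d(x,x')\le 2r$.

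Every convex subset of a normed space has $r$-midpoints. The property is not listed as a hypothesis in [BC20], but the general theorem is false on *every* space that lacks it.

**Example 1.** Suppose that $d(x,x')\le 2r$ and $B(x,r)\cap B(x',r)=\emptyset$, as happens for $\mathcal X=\{0,1\}$ and $r=0.6$. Let $\mathcal D$ put mass $1/2$ on each of $(x,+1)$ and $(x',-1)$. Predicting $+1$ exactly on $B(x,r)$ shows that $A_r^*(\mathcal D)=1$. Pruning keeps copies of only one atom. For every $W$, it follows that $\bar L_{S_r}^{a,b}=0$ for all $0<a<b$, while $W_{S_r}$ is constant and has astuteness $1/2$.

### 4.2 Convergence Guarantees

We can now state the main theorem. Its condition on $W$ is exactly that of [BC20, Theorem 18].

**Theorem 8.** *Let $\mathcal D$ be any distribution, and suppose that the weight function $W$ satisfies*

$$
\lim_{n\to\infty}\mathbb E_{S\sim\mathcal D^n}\big[\bar L_{S_r}^{a,b}\big]=0\qquad\text{for all }0<a<b. \tag{1}
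$$

1. *For all $\epsilon>0$ and $0<\gamma<r$, we have $A_{r-\gamma}(W_{S_r},\mathcal D)\ge V_r(\mathcal D)-\epsilon$ with probability tending to one.*
2. *If $\mathcal X$ has $r$-midpoints, then $\mathrm{RobustNonPar}(W,r)$ is $r$-consistent with respect to $\mathcal D$.*

Part 1 gives the original theorem on every totally bounded space, with the optimum defined through separated sets. Part 2 gives it with the optimum $A_r^*(\mathcal D)$. By Example 1, Part 2 covers all spaces on which that statement is true.

**Remarks.** The same proof gives two extensions, both verified in Appendix B.

1. If $N$ balls of radius $\gamma/4$ cover $\mathcal X$, then for every $W$ and $n$,
$$
\mathbb E\big[A_{r-\gamma}(W_{S_r},\mathcal D)\big]\ \ge\ V_r(\mathcal D)-2\,\mathbb E\big[\bar L_{S_r}^{\,r-\gamma/2,\,r}\big]-\sqrt{2N/n}.
$$
2. Theorem 8 holds when $\mathcal X$ is only separable, and in particular on all of $\mathbb R^d$.

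Which methods satisfy (1)? The next statement treats the four cases in [BC20, Corollaries 14, 15, 19 and 20] together.

**Corollary 9.** *Let $W$ be either the $k_n$-nearest neighbor classifier with $k_n/n\to0$, or a kernel classifier with $h_n\to0$ whose kernel satisfies*

$$
\lim_{t\to\infty}\frac{\sup_{s\ge\lambda t}K(s)}{\inf_{0\le s\le t}K(s)}=0\qquad\text{for all }\lambda>1, \tag{2}
$$

*with positive denominators. Then (1) holds for every $\mathcal D$. Consequently, $W$ is $r$-consistent with respect to every $r$-separated distribution. If $\mathcal X$ has $r$-midpoints, then $\mathrm{RobustNonPar}(W,r)$ is $r$-consistent with respect to every distribution.*

For nonincreasing $K$, such as the Gaussian kernel, (2) is precisely the condition $K(\lambda t)/K(t)\to0$ of [BC20]. For other kernels, the original proofs need the uniform version (2), and the pointwise condition alone is not enough.

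**Example 2.** Let $K(0)=1$ and $K(t)=te^{-t}$ for $t>0$, so that $K(\lambda t)/K(t)\to0$ for all $\lambda>1$. Take $\mathcal X=[-1,1]$ and $r=1/2$, and put mass $1/2$ on each of $(-1,-1)$ and $(1,+1)$. This distribution is $r$-separated. As $u\downarrow-1$, we have $K((u+1)/h)\to0$ while $K((1-u)/h)\to K(2/h)>0$. Once $S$ contains the positive atom, $W_S$ therefore predicts $+1$ arbitrarily close to $-1$. Its astuteness is at most $1/2$ at every positive radius.

## 5 Comparison of Proofs

The table lists what each proof relies on. The first two columns use the numbering of [BC20].

| Result | Original proof | This work |
|---|---|---|
| Theorem 12 | A cover by balls of mass at least $\alpha$ (Lemma 22), and a uniform bound on the far weight around the cover (Lemma 23) | One pointwise inequality, and Markov's inequality |
| Theorem 18 | The same cover, a Chernoff and union bound over all its subfamilies (Lemma 24), a generalization bound for astuteness (Lemma 25), and an estimate of empirical astuteness | The same two inequalities, one count, and the weak law |
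| Corollaries 14, 15, 19, 20 | Four separate arguments, each with a cover and a Chernoff bound | One deterministic estimate |

Three choices account for the savings. First, we never turn an average bound into a uniform one, so we need no lower bound on the mass of a ball. Second, our cells are disjoint and carry a label, so their sampling errors simply add. Third, for nearest neighbors and kernels the average far weight is small on *every* large training set, so it does not matter which points pruning keeps.

## 6 Conclusion

Both consistency theorems of [BC20] follow from the fact that a wrong vote on separated data puts half of its weight far away. On separated distributions, this fact applies at the test point itself. On general distributions, it applies at the retained training points that share a cell with a test error, and counting those points completes the proof.

## Appendix A. Proofs for $r$-separated distributions

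Both theorems use the following lemma.

**Lemma 10.** *Let $0<a<r$, and let $T\cup\{(x,y)\}$ be $r$-separated. If $W_T$ is not astute at $(x,y)$ with radius $a$, then $L_T^{a,r}(x)\ge 1/2$.*

*Proof.* Choose $u\in B(x,a)$ with $W_T(u)\ne y$. The points $x_j$ labeled $-y$ carry at least half of the weight at $u$. Each of them satisfies $d(x_j,u)\ge d(x_j,x)-d(x,u)>2r-a>r$. $\square$

*Proof* (**Theorem 6**). Fix $0<\gamma<r$. Almost surely $S\cup\{(X,Y)\}$ is $r$-separated, so Lemma 10 gives

$$
\mathbb E\big[1-A_{r-\gamma}(W_S,\mathcal D)\big]\ \le\ 2\,\mathbb E\big[L_S^{\,r-\gamma,\,r}(X)\big]\ \longrightarrow\ 0 .
$$

By Markov's inequality, $A_{r-\gamma}(W_S,\mathcal D)\to1$ in probability. Since $A_r^*(\mathcal D)\le1$, the theorem follows. $\square$

## Appendix B. Proofs for general distributions

*Proof* (**Theorem 8**). Fix $\epsilon>0$, $0<\gamma<r$, and a measurable $r$-separated set $G$ with $\mathcal D(G)>V_r(\mathcal D)-\epsilon$. Write $f=W_{S_r}$, $a=r-\gamma/2$ and $\bar L=\bar L_{S_r}^{a,r}$.

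Cover $\mathcal X$ by finitely many balls of radius $\gamma/4$, and remove from each ball the earlier ones. This gives a partition into Borel sets $P$ of diameter at most $\gamma/2$, independent of $S$. Call the sets $P\times\{y\}$ *cells*, and put

$$
\Delta=\sum_{\text{cells }C}\max\{\mathcal D(C)-\mathcal D_S(C),\,0\}.
$$

Let $U$ be the union of the cells that contain a point at which $f$ is not astute with radius $r-\gamma$. We count the sample points in $U$.

* **Pruned points.** The sample points in $G$ form an $r$-separated subsample, and $S_r$ is a largest one. So at most $n(1-\mathcal D_S(G))$ points are pruned.
* **Retained points.** A retained point $(x_i,y_i)\in U$ shares its cell with a point $(x,y_i)$ at which $f$ is not astute with radius $r-\gamma$. Since $B(x,r-\gamma)\subseteq B(x_i,a)$, the classifier is not astute at $(x_i,y_i)$ with radius $a$. Lemma 10 gives $L_{S_r}^{a,r}(x_i)\ge1/2$. So there are at most $2|S_r|\bar L\le 2n\bar L$ such points.

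Therefore

$$
1-A_{r-\gamma}(f,\mathcal D)\ \le\ \mathcal D(U)\ \le\ \mathcal D_S(U)+\Delta\ \le\ 1-\mathcal D_S(G)+2\bar L+\Delta . \tag{3}
$$

The weak law of large numbers, applied to $G$ and to each of the finitely many cells, gives $\mathcal D_S(G)\to\mathcal D(G)$ and $\Delta\to0$ in probability. By (1) and Markov's inequality, $\bar L\to0$ in probability. Since $\mathcal D(G)>V_r(\mathcal D)-\epsilon$, Part 1 follows.

For Part 2, suppose that a classifier is astute with radius $r$ at both $(x,+1)$ and $(x',-1)$. Then $B(x,r)$ and $B(x',r)$ are disjoint, so $d(x,x')>2r$ by Definition 7. The points at which any classifier is astute thus form an $r$-separated set. Hence $A_r^*(\mathcal D)\le V_r(\mathcal D)$, and Part 1 applies. $\square$

*Proof* (**Remarks after Theorem 8**). The variable $\mathcal D_S(C)$ has mean $\mathcal D(C)$ and variance at most $\mathcal D(C)/n$, so

$$
\mathbb E[\Delta]\le\sum_C\min\Big\{\mathcal D(C),\ \sqrt{\mathcal D(C)/n}\Big\}.
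$$

With at most $2N$ cells, Cauchy–Schwarz bounds this by $\sqrt{2N/n}$. Taking expectations in (3), and then the supremum over $G$, gives the first remark.

If $\mathcal X$ is separable, the same construction gives countably many cells, and (3) is unchanged. The sum above tends to zero by dominated convergence, which gives the second remark. $\square$

The corollary rests on an estimate that involves no probability.

**Lemma 11.** *Let $0<a<c<b$, and partition $\mathcal X$ into $N$ sets of diameter at most $c-a$. Every training set $T$ of size $m$ satisfies $\bar L_T^{a,b}\le N\theta$, where*

$$
\theta=\frac km\quad\text{for $k$-nearest neighbors},\qquad
\theta=\frac{\sup_{s\ge b/h}K(s)}{\inf_{0\le s\le c/h}K(s)}\quad\text{for a kernel classifier}.
$$

*Proof.* Let $m_i\ge1$ be the number of points of $T$ in the part that contains $x_i$. These points are all within distance $c$ of every $u\in B(x_i,a)$. We claim that $L_T^{a,b}(x_i)\le\theta m/m_i$.

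For nearest neighbors, if $m_i\ge k$, then the $k$ neighbors of $u$ are within distance $c<b$, and the far weight is zero. Otherwise the claimed bound is $k/m_i>1$, which holds trivially.

For a kernel, the points farther than $b$ from $u$ have total kernel value at most $m\sup_{s\ge b/h}K(s)$. The normalizing sum is at least $m_i\inf_{0\le s\le c/h}K(s)$. Dividing gives the claim.

Averaging over $i$ yields $\bar L_T^{a,b}\le\theta\sum_i 1/m_i\le N\theta$, because each occupied part contributes exactly one to the sum. $\square$

*Proof* (**Corollary 9**). Fix $0<a<b$, and apply Lemma 11 with $c=(a+b)/2$ and $T=S_r$. Total boundedness provides a finite $N$ that does not depend on $S$. The points with the majority label form an $r$-separated subsample, so $m=|S_r|\ge n/2$. Hence $k/m\to0$ or $h\to0$, uniformly in $S$, whether the parameter is indexed by $n$ or by $m$. In the kernel case, use (2) with $t=c/h$ and $\lambda=b/c$. In both cases $\theta\to0$ uniformly in $S$, which proves (1).

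If $\mathcal D$ is $r$-separated, then $S_r=S$ almost surely and $V_r(\mathcal D)=1$, so Part 1 of Theorem 8 shows that $W$ itself is $r$-consistent. The last assertion is Part 2 of Theorem 8. $\square$
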